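# The de Almeida–Thouless criterion is exact for diluted and Lévy spin glasses near the critical temperature, and for Lévy glasses at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mean-field spin glasses with non-Gaussian local fields, the replica method predicts that replica symmetry holds as long as the leading eigenvalue $\lambda$ of the replicon block of the Hessian is at most one. We study this prediction for Ising spins with symmetrically distributed couplings in a uniform field. The models include the Viana–Bray model at every mean connectivity larger than one and the Lévy spin glass with every exponent $0<\alpha<2$. We prove that $\lambda\le1$ is necessary for the replica-symmetric free energy at all temperatures and fields. We prove that it is sufficient, for all fields, above a model-dependent temperature $T_1$ strictly below the critical one. For the Lévy glass it is also sufficient below a temperature $T_0>0$. Sufficiency at the remaining temperatures is left open. The proofs of sufficiency use the recently established Mézard–Parisi formula and a closed equation for reconstruction on trees.

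## I. Introduction

The free energy of a mean-field spin glass at high temperature or in a strong field is described by a single distribution of local fields. De Almeida and Thouless (AT) proposed to locate the end of this replica-symmetric (RS) phase by a linear stability analysis [1]. For the Sherrington–Kirkpatrick model their proposal is now a theorem. Toninelli proved that stability is necessary [2]. Jagannath and Tobasco proved sufficiency outside a bounded set of parameters [3], and Lopatto proved it everywhere [4].

Much less is known when the local fields are not Gaussian, as in the diluted model of Viana and Bray (VB) [5] and in the Lévy spin glass [6]. Janzen and Engel decomposed the replica Hessian of such models into blocks $\rho=0,1,2,\dots$ and identified the AT line with the instability of the block $\rho=2$ [7]. The cavity method gives the same line [8]. A stability analysis cannot show that this line bounds the RS phase, because a discontinuous transition might come first. Moreover, the stability of the blocks $\rho=0,1$ was checked in [7] only perturbatively at zero field. The order of the transition has been studied by physical methods in [9].

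On the rigorous side, interpolation bounds the free energy from one side [10]. The RS formula is known at sufficiently high temperature [11], and down to the critical temperature $T_c$ in zero field [12]. For Lévy couplings see [13], and for a tree with uncorrelated boundary conditions see [14]. The Mézard–Parisi formula for diluted models was proved recently [15,16]. It expresses the free energy as an infimum over hierarchies of arbitrary depth, but does not say when the infimum is replica symmetric.

Here we show that the criterion of [7] decides this question exactly in a range of temperatures extending below $T_c$, with no assumption of large connectivity. For the Lévy glass it also does so at low temperature. There are two main steps. First, at any temperature and field, a stable RS solution gives the true free energy unless a spin on the associated tree can be reconstructed from distant spins. Second, the reconstruction problem reduces to one scalar equation, whose linear part is controlled by the replicon block.

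The link between reconstruction and one-step symmetry breaking is due to Mézard and Montanari [17]. It was made rigorous for a class of models with trivial RS solution in [18]. The linear criterion for reconstruction can fail for asymmetric channels and is exact for nearly symmetric ones [19]. Our channels are random, and some are strongly asymmetric however weak the field is.

The paper is organized as follows. Section II defines the models and states the results. Section III puts the blocks in self-adjoint form. Section IV treats arbitrary temperature and field. Section V derives the reconstruction equation and applies it to the two temperature ranges. Section VI is a summary, and three technical steps are given in the appendices.

## II. Basic equations

Let $\nu_0$ be a symmetric measure on $\mathbb R\setminus\{0\}$ with $\int\min(J^2,1)\,d\nu_0<\infty$ and total mass in $(1,\infty]$. Each pair among $N$ Ising spins receives an independent Poisson process of bonds with intensity $\nu_0/N$. The coupling of the pair is the sum of its bonds. The two main examples are
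$$\nu_0^{VB}=\kappa\,p(dJ)\quad(\kappa>1),\qquad \nu_0^{L}=C(\alpha)\,|J|^{-1-\alpha}dJ\quad(0<\alpha<2),$$
where $p$ is any symmetric probability law on $\mathbb R\setminus\{0\}$. With $C(\alpha)=\Gamma(\alpha+1)\sin(\pi\alpha/2)/\pi$, the second choice gives exactly the stable couplings of [7].

We absorb $\beta=1/T$ into couplings and fields. Thus $\nu$ is the image of $\nu_0$ under $J\mapsto\beta J$, and $H=\beta h_{\rm ext}$. We write
$$\theta=\tanh J,\quad x=\tanh h,\quad u(J,h)=\operatorname{artanh}(\theta x),\quad u'=\partial_hu,\quad t_k=\int\theta^kd\nu .$$
The critical temperature is defined by $t_2=1$. We study
$$F_N=\frac1N\log\sum_\sigma e^{H\sum_i\sigma_i}\prod_{\text{bonds }e=(ij)}(1+\theta_e\sigma_i\sigma_j). \tag{1}$$
This is the usual logarithm of the partition function per spin, less the spin-independent term $N^{-1}\sum_e\log\cosh J_e$. By a gauge transformation we may replace $H$ by independent fields $\pm H$.

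An *RS solution* is a law $P$ on $\mathbb R$ satisfying
$$h\overset{d}{=}\pm H+\sum_ju(J_j,h_j), \tag{2}$$
where $(J_j)$ is a Poisson process of intensity $\nu$ and the $h_j$ are independent with law $P$. Let $M$ be the intensity of the messages $u(J_j,h_j)$. The characteristic function of $P$ is
$$\hat P(p)=\cos(pH)\,e^{-\psi(p)},\qquad \psi(p)=\int(1-\cos pu)\,M(du).$$

Fix $K_0$ with $\nu(|J|>K_0)\le\frac12$. For sums of independent symmetric terms, $E\min(\cdot^2,R^2)$ is subadditive. Since $|u|\le\min(|J|,|h|)$, letting $R\to\infty$ shows that every solution satisfies
$$\int u^2dM\le Eh^2\le2H^2+2\int_{|J|\le K_0}J^2d\nu. \tag{3}$$
The recursion (2) preserves this bound on $Eh^2$, so solutions exist by Schauder's theorem. The RS free energy is
$$f_{RS}(P)=E\log2\cosh h-\int E\Big[\log\cosh u(J,h)+\tfrac12\log(1+\theta x_1x_2)\Big]\nu(dJ), \tag{4}$$
with independent $h,h_1,h_2\sim P$.

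The replicon operator of [7,8] acts on bounded functions by
$$\mathcal T\phi(z)=\iint u'(J,z+h)^2\,\phi\big(u(J,z+h)\big)\,P(dh)\,\nu(dJ). \tag{5}$$
Its spectral radius is $\lambda=\lambda(P)$. Since $\nu$ is symmetric, our symmetrization of the field does not affect $\lambda$. We also use the operator $\mathcal T_*$ in which $u'^2$ is replaced by $|\theta u'|$. Its spectral radius satisfies $\lambda\le\lambda_*\le t_2$.

A *truncation* is a symmetric measure $\nu'\le\nu$ supported on a compact subset of $\mathbb R\setminus\{0\}$. The truncated model has bonds of intensity $\nu'$ and independent fields
$$\mathsf H=\pm H+\sum_ju(J_j,h_j),\qquad (J_j)\text{ of intensity }\nu-\nu',\quad h_j\sim P .$$
The same $P$ is an RS solution of this model. Its RS free energy and replicon operator are (4) and (5) with $\nu'$ in place of $\nu$.

Consider a Galton–Watson tree of depth $L$ with bond intensity $\nu'$. Put fields $\mathsf H$ on the vertices above depth $L$, and fields of law $P$ on those at depth $L$. Let $x$ be the Gibbs mean of the root spin, and let $\tilde x_L$ be its conditional mean given the spins at depth $L$. We call $P$ *non-reconstructible* if, for every truncation,
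$$\varrho_L:=E(\tilde x_L-x)^2\to0 .$$

**Theorem 1.** *At every temperature and field, $F_N$ converges in probability to a constant $f$. For every RS solution $P$:*

*(a) $f\le f_{RS}(P)$, and the inequality is strict if $\lambda>1$.*

*(b) If $\lambda\le1$ and $P$ is non-reconstructible, then $f=f_{RS}(P)$.*

*(c) Both hypotheses of (b) hold if $\lambda_*<1$.*

Our main results remove the reconstruction hypothesis in two ranges of temperature.

**Theorem 2.** *For every $\nu_0$ as above there is $T_1<T_c$ such that, for all $T>T_1$, all $h_{\rm ext}$ and every RS solution $P$,*
$$f=f_{RS}(P)\iff\lambda(P)\le1. \tag{6}$$

**Theorem 3.** *For the Lévy spin glass with any $0<\alpha<2$ there is $T_0>0$ such that (6) also holds for all $0<T<T_0$, all $h_{\rm ext}$ and every RS solution.*

The range of Theorem 2 contains both phases, and the boundary between them can be located.

**Proposition 4.** *Let $t_4$ be evaluated at $T_c$ and put*
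$$H_{AT}^2=\frac16\,\frac{1+2t_4}{1-t_4}\,(t_2-1)^3 .$$
*Fix $\epsilon>0$ and let $T<T_c$ be close enough to $T_c$. If $H^2\ge(1+\epsilon)H_{AT}^2$, every RS solution gives the free energy. If $H^2\le(1-\epsilon)H_{AT}^2$, none does.*

For the Lévy glass, $t_2=(T_c/T)^\alpha$.

## III. Self-adjoint form of the blocks

For $a>0$ define the probability density $w_a$ by $\operatorname{sech}^ah=\int e^{iph}w_a(p)\,dp$. It is even and positive, and decays like $|p|^{a-1}e^{-\pi|p|/2}$. Put $e_h(p)=e^{iph}$. Then
$$\cosh^a\!h\;e_h=(1+x)^{(ip-a)/2}(1-x)^{(-ip-a)/2}=\sum_{n\ge0}(ix)^n\,\Pi_n(p)$$
is analytic in $|x|<1$ with values in $L^2(w_a)$, and $\Pi_n$ is a real polynomial of degree $n$. The product of two such functions has integral $(1+x_1x_2)^{-a}$. Hence the $\Pi_n$ form an orthogonal basis. They are the Meixner–Pollaczek polynomials.

Let $\mathsf D\,\Pi_n=n\Pi_n$. A bond replaces $x$ by $\theta x$, and $u'=\theta\cosh^2u/\cosh^2h$. Therefore
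$$\theta^{\mathsf D}e_h=\Big(\frac{\cosh u}{\cosh h}\Big)^ae_u=\Big(\frac{u'}\theta\Big)^{a/2}e_u. \tag{7}$$
The block $\rho$ of [7] thus corresponds to $a=2\rho$. We need three cases.

* **Replicon space.** On $L^2(w_4)$ let $\mathbf t=\int\theta^{\mathsf D+2}d\nu$. This operator is compact and nonnegative. It has eigenvalues $t_2,t_4,\dots$ in even degrees and vanishes in odd degrees. By (7), the measure $\phi\mapsto\mathcal T^L\phi(z)$ has Fourier transform $(\mathbf t\hat P)^Le_z$. Put $S=\mathbf t^{1/2}\hat P\,\mathbf t^{1/2}$.

* **Pair space.** On $L^2(w_1(k)w_3(l)\,dk\,dl)$ define $\mathbf t$ by the same formula, with $\mathsf D$ the total degree. Put $\tilde S=\mathbf t^{1/2}\hat P(k+l)\,\mathbf t^{1/2}$.

* **Longitudinal space.** Put $w_0=w_2/p^2$, so that $\log\cosh h=\int(1-\cos ph)\,w_0\,dp$. Now $\int(e_{h_1}-1)(e_{h_2}-1)w_0\,dp=-\log(1+x_1x_2)$. The same construction gives $\theta^{\mathsf D}(e_h-1)=e_u-1$ in $L^2(w_0)$. The operator $\mathbf t_0=\int\theta^{\mathsf D}d\nu$ is compact.

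**Lemma 5.** *For $\nu$, and for each truncation, $\|S\|=\lambda$ and $\|\tilde S\|\le\lambda$. Moreover, any composition $U$ of maps $z\mapsto u(J,z+h)$ satisfies*
$$\big|(\log|U'|)'\big|\le2. \tag{8}$$

*Proof.* The function $(\mathbf t\hat P)^L\mathbf te_z$ is the Fourier transform of a positive measure of mass at most $t_2\|\mathcal T^L\|$. So $|\langle v,S^Lv\rangle|\le t_2\|\mathcal T^L\|$ for $v=\mathbf t^{1/2}e_z$. These vectors and $\ker\mathbf t$ span a dense subspace, whence $\|S\|\le\lambda$.

In the pair space a bond maps $(h,z)$ to $(u(J,h),u(J,z))$ with weight $|u'(J,h)|^{1/2}|u'(J,z)|^{3/2}$. Hölder's inequality gives the same bound on the mass, so $\|\tilde S\|\le\lambda$.

Conversely, $u'^2\le\theta^2\cosh^4\!K\operatorname{sech}^4h$ for $|J|\le K$. This gives
$$\|\mathcal T^{L+1}\|\le C_K\|S\|^{L-1}+\nu(|J|>K)\,\|\mathcal T^L\| .$$
Letting $K\to\infty$ yields $\lambda\le\|S\|$.

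Finally put $y_\pm=\tanh(h\pm J)$. Then $u'=(y_+-y_-)/2$ and $(\log|u'|)'=-(y_++y_-)$. Thus $2|u'|+|(\log|u'|)'|\le2$, and (8) follows by induction. ∎

In particular, the replicon eigenvalues of truncations increasing to $\nu$ converge to $\lambda$, because the operators $\mathbf t$ converge in norm.

## IV. The general case

Fix an RS solution $P$. For a truncation $\nu'$ let $F(\nu')$ be the limiting free energy of the truncated model. Let $\Delta(\nu')$ be its RS free energy minus $F(\nu')$. Appendix A proves the following.

**Lemma 6.** *$\Delta$ is nondecreasing in $\nu'$, $\Delta(0)=0$, and $\tau\mapsto\Delta(\tau\nu')$ is continuous on $[0,1]$. Moreover $F_N\to f_{RS}(P)-\sup_{\nu'}\Delta(\nu')$ in probability.*

We may therefore work with a truncation $\nu'\ne0$, supported in $|J|\le\bar J$. Unless stated otherwise, $t_k$, $\mathbf t$, $S$ and $\mathcal T$ now refer to $\nu'$.

A *trial state* $\pi$ consists of exponents $0=m_0<m_1<\dots<m_r<m_{r+1}=1$ and a function $x(\omega_0,\dots,\omega_r)\in[-1,1]$ of independent uniform variables. Let $Z>0$ depend on independent copies of $x$ and on further randomness assigned to level $0$. Set
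$$X_r=\log Z,\qquad X_{\ell-1}=m_\ell^{-1}\log E_{\omega_\ell}e^{m_\ell X_\ell},\qquad\mathcal L[Z]=EX_0 .$$
With $Z_{\rm v}=\sum_{\sigma=\pm1}e^{\mathsf H\sigma}\prod_j(1+\sigma\theta_jx_j)$, where the bonds have intensity $\nu'$, define
$$\mathcal P(\pi)=\mathcal L[Z_{\rm v}]-\tfrac12\int\mathcal L[1+\theta x_1x_2]\,d\nu' .$$
At the depth-zero state $P$ this is the RS free energy.

**Mézard–Parisi formula [15].** *For a finite symmetric bond intensity of bounded support and i.i.d. integrable fields, the expected free energy converges to $\inf_\pi\mathcal P(\pi)$.*

The upper bound is from [10], and it is all that the instability argument below needs. An independent proof for models without the field term is given in [16].

We also use the standard representation $\mathcal L[Z]=E\log\langle Z\rangle$, where $\langle\cdot\rangle$ averages over the leaves $\gamma$ of a Ruelle cascade [20]. Two sampled leaves split at level $\ell$ with probability $m_{\ell+1}-m_\ell$. For $k$ sampled leaves let $Q_k=E[x^{\gamma_1}\cdots x^{\gamma_k}\mid\gamma_1,\dots,\gamma_k]$.

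The *cavity image* of $\pi$ is the state $\tanh(\mathsf H+\sum_j\operatorname{artanh}\theta_jx_j)$, with level $\ell$ reweighted by $e^{m_\ell(X_\ell-X_{\ell-1})}$ for $Z=Z_{\rm v}$. Appendix B proves the following.

**Lemma 7.** *The infimum of $\mathcal P$ may be restricted to sign-symmetric states that equal their cavity image. For such a state, adding a bond $\theta$ to an independent neighbour $x_1$ changes $\mathcal L[Z_{\rm v}]$ by $\mathcal L[1+\theta x_1x]$. Adding a field $u$ changes it by $\mathcal L[\cosh u+x\sinh u]$.*

### A. Instability: proof of Theorem 1(a)

By Lemmas 5 and 6, it suffices to show that $\Delta(\nu')=0$ implies $\|S\|\le1$.

Take a bounded even function $a\ge0$ and a trial state with $r=1$. At level $0$ draw $h\sim P$ and mark the site with probability $s$. At level $1$ change the magnetization of a marked site from $x$ to $x\pm\epsilon(1-x^2)\sqrt{a(h)}$, with a fair sign.

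Both terms of $\mathcal P$ involve functions $Z$ that are affine in each magnetization. Hence $\mathcal P$ takes the RS value at $m_1=1$. If $\Delta(\nu')=0$, then $K(s):=\partial_{m_1}\mathcal P|_{m_1=1}\le0$. Each term $\mathcal L[Z]$ contributes $E[V\log V]$ to this derivative, where $V=Z/E_{\omega_1}Z$.

We have $K(0)=0$. Also $K'(0)=0$, since by (2) the terms with one marked site agree in the vertex part and the edge part. Thus $K''(0)\le0$. For a function $V$ affine in each of two variables,
$$\partial_1^2\partial_2^2(V\log V)=2(\partial_1\partial_2\log V)^2\quad\text{where }V=1 .$$
In field variables, $\partial_1\partial_2\log V$ equals $u_1'u_2'\operatorname{sech}^2(h+u_1+u_2)$ for the vertex and $u_1'\operatorname{sech}^2(u_1+h_2)$ for the edge. With $\mu=aP$, the order $\epsilon^4$ of $K''(0)\le0$ therefore reads
$$\int\hat P\,(\mathbf t\hat\mu)^2\,w_4\le\int\hat\mu\;\mathbf t\hat\mu\;w_4. \tag{9}$$
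By continuity, (9) holds for all finite even measures $\mu\ge0$ with $\mu\ll P$.

The vectors $v=\mathbf t^{1/2}\hat\mu$ form a convex cone on which $\langle v,Sv\rangle\le\langle v,v\rangle$. This cone is invariant under $S$, because adding one point to a Poisson process gives an absolutely continuous law. Let $v_0=\mathbf t^{1/2}\hat P$ and $a_L=\langle v_0,S^Lv_0\rangle\ge0$. The choice $v=S^i(1+S)v_0$ gives
$$a_{2i+2}+a_{2i+3}\le a_{2i}+a_{2i+1},$$
so $a_L$ is bounded. But $a_L=\mathcal T^{L+1}(P*\operatorname{sech}^4)(0)\ge c\,\mathcal T^{L+1}1(0)$, since messages are bounded by $\bar J$. By (8), $\|\mathcal T^{L+1}\|\le t_2e^{4\bar J}\mathcal T^L1(0)$. Hence $\|\mathcal T^L\|$ is bounded. ∎

### B. Replica symmetry: proof of Theorem 1(b)

If $P=\delta_0$, then $H=0$ and $\lambda=t_2$, and the claim follows from [12] and Lemma 6. So let $P\ne\delta_0$. Then $P$ has unbounded support. Consequently the intensity $M'$ of messages through $\nu'$ has infinite bounded support.

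Suppose that $\Delta(\nu')>0$. Let $\tau_*<1$ be the largest zero of $\tau\mapsto\Delta(\tau\nu')$, and take $\tau_n\downarrow\tau_*$. For the truncation $\tau_n\nu'$ choose a state $\pi_n$ as in Lemma 7 with
$$G_n:=\mathcal P(P)-\mathcal P(\pi_n)\ge\tfrac12\Delta(\tau_n\nu')>0 .$$
Note that $G_n\to0$. We shall derive a contradiction in four steps. Write $q=\int x^2dP$.

**Step 1: the overlap of $\pi_n$ concentrates.** We use convexity as in [21]. Perturb the model by a parameter $\epsilon$ in which the free energy is convex and in which $\partial_\epsilon^2\mathcal P$ is bounded uniformly in the state. Both $\mathcal P(\pi_n)$ and $\mathcal P(P)$ lie above a tangent of the free energy, and at $\epsilon=0$ they are within $2G_n$ of it. Taking $\epsilon=\pm\sqrt{G_n}$ gives
$$|\partial_\epsilon\mathcal P(\pi_n)-\partial_\epsilon\mathcal P(P)|\le C\sqrt{G_n}. \tag{10}$$
For the two perturbations below, the bound on $\partial_\epsilon^2\mathcal P$ follows from $\mathcal L[Z]=E\log\langle Z\rangle$.

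The fields $\mathsf H$ contain messages of intensity $(1-\tau_n)M'$. Shift each of these by $\epsilon\phi(u)$, with $\phi$ bounded. Lemma 7 and (10) give
$$\Big|\int\phi\,\Theta_n\,dM'\Big|\le C_\phi\sqrt{G_n},\qquad\Theta_n(u)=E\frac{\tanh u+\langle x\rangle}{1+\langle x\rangle\tanh u}-\int\tanh(u+h)\,dP. \tag{11}$$
Any limit of $\Theta_n$ is analytic in $\tanh u$ and vanishes on the support of $M'$. It therefore vanishes identically. So the law of $\langle x\rangle$ under $\pi_n$ converges to the law of $\tanh h$ under $P$. In particular $EQ_k\to q_k:=\int x^kdP$.

Next multiply all bonds by $1+\epsilon$, and restore the smooth term $\sum\log\cosh J$ to obtain convexity. Up to a state-independent term, Lemma 7 gives
$$\partial_\epsilon\mathcal P=-\frac{\tau_n}2\sum_{k\text{ even}}b_k\,EQ_k^2,\qquad b_k=\int J(1-\theta^2)\theta^{k-1}d\nu'>0 .$$
If $\tau_*>0$, then (10) and $\liminf EQ_k^2\ge q_k^2$ imply $E(Q_2-q)^2\to0$. If $\tau_*=0$ the same conclusion is immediate, because the cavity vertex has no bond with probability tending to one.

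For $m_\ell\le v<m_{\ell+1}$ let $x_{[v]}=E[x\mid\omega_0,\dots,\omega_\ell]$ and $X_{[v]}=X_\ell$. The variable $Q_2$ has the law of $Ex_{[v]}^2$ with $v$ uniform. By monotonicity, $Ex_{[v]}^2\to q$ for every $v\in(0,1)$. Put $\bar x=x_{[1/2]}$. Then $x_{[v]}-\bar x\to0$ in $L^2$. Expanding the square also gives $E\langle(\bar x-\langle x\rangle)^2\rangle\to0$. Thus $\bar x$ converges in law to $\tanh h$.

**Step 2: levels with exponent near one disappear.** Iterate the cavity equation $L$ times. Put independent copies $x_1,\dots,x_k$ of $\pi_n$ on the $k$ vertices at depth $L$ of the tree. Let $Z(\mathbf x)$ be its partition function and $Y(\mathbf x)$ the root magnetization. Given level $0$, the terminal value of $\pi_n$ is distributed as $Y(\mathbf x)$ under the density
$$W=\prod_\ell e^{m_\ell(X_\ell-X_{\ell-1})}=\exp\int_0^1\big(X_r-X_{[v]}\big)\,dv. \tag{12}$$
The oscillation of $\log Z$ in each $x_j$ is at most $2\bar J$, so $W\le e^{2\bar Jk}$. All exponential moments of $k$ are finite, which justifies the limits below.

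For $v<v'<1$, Jensen's inequality and the multi-affinity of $Z$ give
$$E\big[\log Z(\mathbf x_{[v']})\mid\text{levels up to }v\big]-2\bar Jk\,\frac{1-v'}{v'}\le X_{[v]}\le\log Z(\mathbf x_{[v]}).$$
By Step 1, $W-Z(\mathbf x)/Z(\bar{\mathbf x})\to0$ in probability.

The function $ZY^2=(ZY)^2/Z$ is convex in each $x_j$. Replacing each $x_j$ by a spin with that mean therefore gives
$$\limsup_nE_{\pi_n}x^2=\limsup_nE\Big[\frac{Z(\mathbf x)}{Z(\bar{\mathbf x})}Y(\mathbf x)^2\Big]\le q+\varrho_L(\tau_*\nu').$$
Let $L\to\infty$ and use non-reconstruction. We obtain $E(x-\bar x)^2\to0$. Hence $x$ converges in law to $\tanh h$, and $W\to1$ in every $L^p$ for each fixed $L$.

**Step 3: $\pi_n$ is replica symmetric.** Let $E_0$ denote unweighted expectation given level $0$. Put $v_j=\operatorname{Var}_0x_j$ and $V_n=Ev_j$. By (12),
$$V_n\le E\,W(Y-E_0Y)^2 .$$
Write $Y-E_0Y=\sum_jY_j+R$, where the $Y_j$ are the one-variable terms of the Hoeffding decomposition. The first and mixed second derivatives of $Y$ are bounded. Hence $E_0Y_j^2\le Cv_j$ and $E_0R^2\le C\sum_{i<j}v_iv_j$. For fixed $L$ we have three estimates.

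* $E|W-1|R^2$ is both $O(V_n^2)$ and $o(1)$, so it is $o(V_n)$.
* $E\sum_{i\ne j}WY_iY_j=E\sum_{i\ne j}(W-1)Y_iY_j=o(V_n)$, by the Cauchy–Schwarz inequality.
* $E_0WY_j^2\le e^{2\bar J}E_0Y_j^2$. Indeed, by (12), $W$ is at most $e^{2\bar J}$ times the density obtained by setting $x_j=0$.

Together with the Efron–Stein inequality, these give
$$V_n\le2e^{2\bar J}E\operatorname{Var}_0Y+o(V_n)\le V_n\Big(2e^{2\bar J}\,E\sum_j\sup_{x_j}(\partial_jY)^2+o(1)\Big).$$
By (8), the supremum is at most a constant times the product of the $u'^2$ along the path from the parent of $j$ to the root, evaluated at $x_j=0$. By Step 2 the side fields along this path converge to independent fields of law $P$. The bracket is therefore at most $C\|(\tau_*\mathcal T)^{L-1}\|+o(1)$, with $C$ independent of $L$. Since $\tau_*\lambda<1$, a large $L$ gives $V_n=0$ for large $n$.

Thus $\pi_n$ is an RS solution $P_n\ne P$ of the truncated model, and $P_n\to P$.

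**Step 4: the longitudinal block cannot become critical.** We work in $L^2(w_0)$. Put $\delta_n=\hat P_n-\hat P$ and $\zeta_n=\tau_n\mathbf t_0\delta_n$. The RS equations for $P_n$ and $P$ give
$$\delta_n=\hat P\,(e^{\zeta_n}-1).$$
Since $|\hat P|\le1$ and $|\hat P_n|\le1$, we have $|\delta_n|\le|\zeta_n|$. Also $\zeta_n\to0$ pointwise and boundedly.

Along a subsequence, $\delta_n/\|\delta_n\|$ converges weakly to an even function $\delta$. By compactness of $\mathbf t_0$, the functions $\zeta_n/\|\delta_n\|$ converge strongly to $\tau_*\mathbf t_0\delta$. Their norms are at least one, so $\delta\ne0$.

The formulas for the longitudinal space in Section III give
$$G_n=\int\Big[\hat P\,(e^{\zeta_n}-1-\zeta_n)-\tfrac12\zeta_n\delta_n\Big]w_0=O\Big(\int|\zeta_n|^3w_0\Big)=o(\|\delta_n\|^2).$$
They also give $\Theta_n(u)=\int p\sin(pu)\,\delta_n(p)\,w_0\,dp$. Divide (11) by $\|\delta_n\|$ and pass to the limit. The analytic function $\int p\sin(pu)\,\delta(p)\,w_0\,dp$ then vanishes on the support of $M'$. Hence $\delta=0$, a contradiction. ∎

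### C. An explicit condition: proof of Theorem 1(c)

We use the symmetrized relative entropy, as in [22]. Fix the disorder on the tree. For a vertex, let $\mu_\pm$ be the laws of its descendants at depth $L$, given that its spin is $\pm1$. Put $2\xi=\log(d\mu_+/d\mu_-)$ and $\Sigma=\int\xi\,d(\mu_+-\mu_-)$.

The quantity $\Sigma$ is additive over children. Passing from a child with cavity field $h$ to its parent multiplies $\mu_+-\mu_-$ by $u'(J,h)$. It replaces $\xi$ by $u(J,h+\xi)-u(J,h)$. A child therefore contributes at most $|\theta u'|$ times its own $\Sigma$, and a child at depth $L$ contributes at most $2\bar J$.

Thus $E\Sigma_{\rm root}\le C\|\mathcal T_*^{L-1}\|\to0$. Pinsker's inequality gives $\varrho_L\to0$. ∎

## V. The reconstruction equation

Fix a truncation for which $\varrho_L$ does not tend to zero. By the Markov property, $E\phi(x,\tilde x_L)$ is nonincreasing in $L$ whenever $\phi$ is convex in its second argument. So $(x,\tilde x_L)$ converges in law to a pair $(x,\tilde x)=(\tanh h,\tanh\tilde h)$ with
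$$E[\tilde x\mid x]=x,\qquad d:=\tfrac12E(\tilde x-x)^2>0 .$$
Let $u_j=u(J_j,h_j)$ and $\tilde u_j=u(J_j,\tilde h_j)$, for independent copies of the pair. By Bayes' rule, $(h,\tilde h)$ has the law of $(\mathsf H+\sum u_j,\ \mathsf H+\sum\tilde u_j)$ reweighted by
$$\frac{\cosh\tilde h}{\cosh h}\prod_j\frac{\cosh u_j}{\cosh\tilde u_j}. \tag{13}$$

Define a positive measure $\omega$ on $\mathbb R^2$ by
$$\int\phi\,d\omega=E\,\frac{\cosh h}{\cosh\tilde h}\int_h^{\tilde h}\!\sinh(\tilde h-z)\,\phi(h,z)\,dz=E\cosh h\int_x^{\tilde x}\!(\tilde x-y)\cosh^3\!z\;\phi(h,z)\,dy, \tag{14}$$
where $y=\tanh z$. Let $\Omega(k,l)$ be its Fourier transform, and write
$$p=k+l,\qquad b=1+l^2 .$$
Integrate twice by parts in the first form of (14). Since $E[e^{\pm(\tilde h-h)}\cosh h/\cosh\tilde h\mid h]=1$, we obtain
$$b\,\Omega=\hat P(p)-E\Big[\frac{\cosh h}{\cosh\tilde h}\,e^{ikh+il\tilde h}\Big]. \tag{15}$$

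The same identity holds for each message pair $(u,\tilde u)$. By (7) and the second form of (14), the function $\Omega$ of a message pair is $\theta^{\mathsf D+2}\Omega$. Now insert (13) into (15) and average over the Poisson bonds. The result is the closed equation
$$b\,\Omega=\hat P(k+l)\,\big(1-e^{-bg}\big),\qquad g=\mathbf t\,\Omega. \tag{16}$$

Here $g$ is the Fourier transform of a positive symmetric measure $\Gamma$, namely the $\nu'$-integral of the measures (14) of the message pairs. Let $\eta=g(0,0)>0$ be its mass. Then, for $0\le s\le1$,
$$|g|\le\eta,\qquad\omega(\mathbb R^2)=1-e^{-\eta}\le\eta,\qquad\psi(p)+sbg\ge s\eta. \tag{17}$$
For the last inequality, set $\tilde u=u$ on the bonds of $\nu-\nu'$. Then
$$\psi+bg=\int E\Big[1-\frac{\cosh u}{\cosh\tilde u}\cos(ku+l\tilde u)\Big]d\nu\ge\eta,$$
and $\psi\ge0$.

Now assume $\lambda\le1$. Lemma 5 gives $\langle g,\hat Pg\rangle\le\langle g,\Omega\rangle$ in the pair space. By (16) and Taylor's formula this says
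$$I:=\int_0^1(1-s)\iint b\,g^3\,\hat P(k+l)\,e^{-sbg}\,w_1(k)\,w_3(l)\,dk\,dl\,ds\ \le\ 0. \tag{18}$$
In view of Theorem 1, Theorems 2 and 3 follow once we exclude this situation.

### The vicinity of the critical temperature

*Proof of Theorem 2.* Suppose that no $T_1<T_c$ works. Then there is a sequence of fields, solutions with $\lambda\le1$, and truncations with $d>0$, along which $\limsup\beta\le\beta_c$. In particular $\limsup t_2\le1$ and $\limsup t_4<1$.

By (16) and (17),
$$|\Omega|\le|g|\,|\cos pH|. \tag{19}$$
By (14), the projection of $\Omega$ on the constants equals $d$. Write $\Omega=d+\Omega_\perp$. Since $\|\mathbf t\Omega_\perp\|\le t_4\|\Omega_\perp\|$, inequality (19) gives
$$(1-t_4^2)\,\|\Omega_\perp\|^2\le(t_2^2-1)\,d^2 .$$
Hence $t_2\to1$ and $\beta\to\beta_c$, and both $\Omega/d$ and $g/d$ tend to $1$ in $L^2$. Using (19) once more, $\int\cos^2(pH)\,w_4\,dp\to1$. This forces $H\to0$.

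Next we bound $\eta$. A bond with $|J|\le K_0$ has weight at most $\theta^2\cosh^4\!K_0\operatorname{sech}h\operatorname{sech}^3z$, and any bond has weight at most $1$. Thus
$$\eta\le t_2\cosh^4\!K_0\;d+\tfrac12\,\omega(\mathbb R^2).$$
By (17), $|g|\le\eta\le Cd$.

Put $A=\int_0^1(1-s)\hat Pe^{-sbg}ds$, so that $|A|\le\frac12$. Dominated convergence gives
$$I/d^3=\iint b\,A\;w_1w_3+o(1).$$
By (3), $\psi(p)\le Cp^2$. Since $H\to0$ and $g$ is bounded, $\liminf A>0$ at every point $(k,l)$. Fatou's lemma gives $\liminf I/d^3>0$, contradicting (18). ∎

### The Lévy spin glass at low temperature

*Proof of Theorem 3.* Now $\nu(dJ)=C(\alpha)\beta^\alpha|J|^{-1-\alpha}dJ$, and $\beta$ is large. Constants depend only on $\alpha$, and we take $h_{\rm ext}\ge0$. The solution $\delta_0$ has $\lambda=(T_c/T)^\alpha>1$, so we may assume $P\ne\delta_0$. We first collect two facts.

(i) Since $|u|\le|J|$, any symmetric Poisson sum $\mathcal N$ of intensity at most $M$ satisfies $\Pr(|\mathcal N|>R\beta)\le CR^{-\alpha}$.

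(ii) We have $M(du)\ge c\beta^\alpha|u|^{-1-\alpha}du$ on $|u|\le c\beta$. Consequently $\psi(p)\ge c|\beta p|^\alpha-C$.

To prove (ii), note that $|u|\ge\frac12\min(|J|,|h|)$ whenever $\max(|J|,|h|)\ge1$. As $M$ is infinite, $P$ has no atoms. Let $r>0$ be a median of $|h|$. Messages with $|u|\ge r/2$ have intensity at least $c\beta^\alpha\max(r,1)^{-\alpha}$. Given $n$ such messages, the Littlewood–Offord inequality bounds $\Pr(|h|\le r)$ by $C/\sqrt n$. Their intensity must therefore be bounded, so $r\ge c\beta$. For $|h|\ge r$ and $|J|\le r$, the map $J\mapsto u$ is 1-Lipschitz and satisfies $|u|\ge|J|/2$. This gives (ii).

*Strong fields, $h_{\rm ext}\ge\sqrt\beta$.* We show that $\lambda_*<1$. Since $\theta u'(J,y)=\sinh^2\!J/(\cosh^2y+\sinh^2\!J)$,
$$\chi(y):=\int|\theta u'(J,y)|\,d\nu\le C\beta^\alpha(1+|y|)^{-\alpha}.$$
By (ii), the density of $P$ is at most $C/\beta$. So for all $z$,
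$$E\chi(z+h)\le A_\beta:=C(\beta^{\alpha-1}+\log\beta).$$

Split the sum of messages into two independent halves. By (i) and (ii), its density is at most $Ch_{\rm ext}^{-\alpha}/\beta$ outside $[-H/4,H/4]$. Together with (i), this gives $E\chi(z+h)\le Ch_{\rm ext}^{-\alpha}A_\beta$ for $|z|\le H/2$. Bonds that can send a message larger than $H/2$ have total intensity at most $Ch_{\rm ext}^{-\alpha}$.

Let $\phi=1$ on $[-H/2,H/2]$ and $\phi=2A_\beta$ elsewhere. Since $A_\beta=o(\beta^{\alpha/2})$, the preceding bounds give $\mathcal T_*\phi\le\frac34\phi$. Theorem 1(c) applies.

*Moderate fields, $h_{\rm ext}\le\sqrt\beta$.* We show that $I>0$. In (18), split the first factor as
$$b=(1+k^2)+p\,(l-k),$$
and write $I=I_1+I_2$ accordingly. Put $s_0=\min(\frac12,1/\eta)$.

By (17), $e^{-\psi-sbg}$ is bounded both by $e^{-s\eta}$ and by $e^{-\psi+sb\eta}$. Take the geometric mean, with weight $1/(4b)$ on the second bound. This gives
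$$|\hat P|\,e^{-sbg}\le e^{-s\eta/2-\psi(p)/(4b)} .$$
By (ii), $\int|p|\,e^{-\psi(p)/(4b)}dp\le Cb^{2/\alpha}\beta^{-2}$. Therefore
$$|I_2|\le C\,s_0\,\eta^3\beta^{-2}. \tag{20}$$

Since $(1+k^2)w_1=2w_3$, the other part is
$$I_1=2\int_0^1(1-s)\int\operatorname{sech}^3h\,\operatorname{sech}^3z\;d\big(D_s*R_s*\Gamma^{*3}\big)(h,z)\,ds .$$
Here $D_s$ is the probability measure on the diagonal with transform $\cos(pH)\,e^{-(1-s)\psi}$. The measure $R_s$ has transform $e^{-s(\psi+bg)}$. It is the law of $(\sum u_j,\sum\tilde u_j)$ at bond intensity $s\nu$, weighted by $\prod\cosh u_j/\cosh\tilde u_j$. All these measures are positive, so we may restrict the integral to $s\le s_0$.

Consider the set $B=\{|h|\le R\beta,\ |z-h|\le R\}$, with $R$ a large constant.

* We have $\Gamma(B)\ge\eta/2$. Indeed, $\Gamma(|h|>R\beta)\le CR^{-\alpha}\eta$ by (17). Also $\Gamma(|z-h|>R)\le e^{-R}\eta$ by the first form of (14).
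* We have $R_s(B)\ge1/(2e)$. Indeed, $R_s$ has mass $e^{-s\eta}\ge1/e$. Moreover $\cosh(z-h)R_s$ is a probability measure whose first marginal obeys (i).

It remains to bound the density of $D_s$ from below on $[-5R\beta,5R\beta]$. By (ii), $D_s$ contains an independent summand $\beta\mathcal N_0$, where $\mathcal N_0$ has a fixed truncated stable law with a continuous positive density.

The remaining summands, including $\pm H$, add up to $O(\beta)$ with probability at least $c(1+h_{\rm ext})^{-\alpha}$. For bounded $h_{\rm ext}$ this follows from (i). For large $h_{\rm ext}$, a bond with $|J|\ge2H$ to a typical neighbour carries a message $\pm H+O(\beta)$. With probability at least $ch_{\rm ext}^{-\alpha}$ there is exactly one message of that size, and it opposes the external field. The other messages are controlled by (i).

The density is thus at least $c\beta^{-1}(1+h_{\rm ext})^{-\alpha}$, and
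$$I_1\ge c\,s_0\,\eta^3\beta^{-1-\alpha/2}.$$
As $\alpha<2$, this exceeds (20) for large $\beta$, contradicting (18). ∎

## VI. Summary

For symmetric couplings in a uniform field, the replicon criterion of [7] is necessary for the RS free energy at all temperatures. It is also sufficient above a temperature $T_1<T_c$, at every connectivity and every Lévy exponent. For the Lévy glass it is sufficient at low temperature as well, so only a compact interval of temperatures in $(0,T_c)$ is undecided.

We have not proved sufficiency in that interval, nor for the VB model below $T_1$. There Theorem 1 places the RS phase between the conditions $\lambda_*<1$ and $\lambda\le1$. It also shows that a stable solution can fail only if, for some truncation, the reconstruction equation (16) has a nontrivial solution. The longitudinal blocks alone cannot cause such a failure.

## Appendix A: Truncations

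We prove Lemma 6. For $\nu'\le\nu''$ consider the truncations $\nu'+s(\nu''-\nu')$. Let $\mathcal R_k=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^k$ be the overlap of $k$ replicas. Poisson differentiation, as in [10], shows that the $s$-derivative of the RS value minus the expected free energy is
$$\frac12\sum_{k\text{ even}}\frac1k\int\theta^kd(\nu''-\nu')\;E\big\langle(\mathcal R_k-q_k)^2\big\rangle_N+O(1/N).$$
The sum is nonnegative and bounded, which gives monotonicity and continuity. Clearly $\Delta(0)=0$.

Now let $\nu'$ be the restriction of $\nu$ to $\delta\le|J|\le K$. We send $N\to\infty$, then $K\to\infty$, then $\delta\to0$. By (3), the RS values converge to $f_{RS}(P)$. Again by (3), the additional fields of the truncated model tend to zero in $L^2$, so they do not affect the limit. The truncated free energy concentrates by the Efron–Stein inequality. It remains to show that the omitted bonds change (1) by a quantity tending to zero in probability.

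Add the bonds with $|J|<\delta$ one at a time. Their signs are fair, so each changes $NF_N$ by $O(|\theta|)$ with conditional mean $O(\theta^2)$. Their total effect on $F_N$ is at most $C\int_{|J|<\delta}\theta^2d\nu+O(N^{-1/2})$ in $L^1$.

Each bond with $|J|>K$ raises $NF_N$ by at most $\log2$. For the opposite bound, consider the subcritical graph of bonds with $|J|>K_0$. Let $\mathcal S$ be the union of those components that contain a bond with $|J|>K$. Then $E|\mathcal S|\le CN\nu(|J|>K)$, and $\mathcal S$ is a forest except with probability $O(\nu(|J|>K))$.

On $\mathcal S$, replace every configuration by a fixed one that satisfies all bonds of this forest. This map is $2^{|\mathcal S|}$-to-one. It costs at most $2|H|$ per site of $\mathcal S$ and $2K_0$ per weaker bond touching $\mathcal S$. The expected loss in $F_N$ is thus at most $C_\delta\,\nu(|J|>K)$. ∎

## Appendix B: Minimizing trial states

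We prove Lemma 7. A state of depth $r$ can be described by its iterated conditional laws, which range over a compact space. Allow the exponents to coincide or to equal $0$ or $1$. Then $\mathcal P$ is continuous on a compact set and attains its minimum at each depth.

Equal exponents can be merged, and a level with exponent $1$ can be averaged out. Multiplying $x$ by a fair sign at level $0$ leaves $\mathcal P$ unchanged. We obtain a symmetric minimizer $\pi$ with strictly ordered exponents.

Let $\pi^+$ be its cavity image, which is also symmetric. Multiply $Z_{\rm v}$ by a further factor. The resulting increments of the $X_\ell$ obey the defining recursion of $\mathcal L$ under the reweighted laws. This proves the two insertion formulas of Lemma 7, with $x$ distributed according to $\pi^+$. It also shows that successive reweightings compose to (12).

Differentiating along the mixture $(1-s)\pi+s\pi^+$ at $s=0$ now gives
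$$0\le\partial_s\mathcal P=-\sum_{k\text{ even}}\frac{t_k}k\,E(Q_k^+-Q_k)^2 .$$
Every branching pattern of the sampled leaves, including repetitions, has positive probability. Odd moments vanish by symmetry. So the arrays $(x^\gamma)$ of $\pi$ and $\pi^+$ have the same moments, and hence the same law. The iterated conditional laws are recovered from the array by the law of large numbers. Therefore $\pi^+=\pi$. ∎

## Appendix C: Expansion near the critical temperature

We prove Proposition 4. By Theorem 2 it suffices to find the sign of $\lambda-1$ as $T\uparrow T_c$. Here all quantities refer to $\nu$.

For every $z$ we have $|z+h|\ge|H|$ with probability at least $\frac12$. If $H$ stays away from zero, this gives $\lambda\le t_2-c<1$. The solution $\delta_0$ has $\lambda=t_2>1$. So let $H\to0$ and $q>0$. Jensen's inequality gives
$$1-q=\int\hat P\,w_2\ge e^{-t_2q}-H^2,$$
whence $q\to0$. Also $H^2=O(q)$.

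For even $k$ write $\tanh^kh=\int(1-\cos ph)\,d\mu_k$, where the signed measure $\mu_k$ has exponential tails. Then $q_k=\int(1-\hat P)\,d\mu_k$ and $t_kq_k=\int\psi\,d\mu_k$. Moreover
$$\psi=\tfrac12t_2q\,p^2+t_4q_4\Big(\frac{p^2}3-\frac{p^4}{24}\Big)+O\big(q_6(1+p^6)\big).$$
Expand $\hat P=\cos(pH)e^{-\psi}$. For $k=2$ this first gives $H^2=o(q)$, and for $k=4,6$ it gives $q_k=O(q^2)$. Since $\int p^4d\mu_4=-24$ and $\int p^4d\mu_6=0$, we then find
$$q_4=\frac{3q^2}{1-t_4}+o(q^2),\qquad q_6=o(q^2).$$
The second, fourth and sixth moments of $\mu_2=w_2$ are $2$, $16$ and $272$. The equation for $k=2$ therefore becomes
$$1=\frac{H^2}q(1+o(1))+t_2-2t_2^2q+\frac{17}3q^2+3t_4q_4+o(q^2). \tag{C1}$$

The operator $S-\mathbf t$ tends to zero in norm, because $\mathbf t$ is compact and $\hat P\to1$. We have $\langle1,S1\rangle=t_2(1-2q+q_4)$. The component of $S1$ orthogonal to the constants is $-\frac12\sqrt{t_4}\,q\,(p^2-4)+o(q)$, and $\|p^2-4\|^2=40$ in $L^2(w_4)$. The Schur complement formula gives
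$$\lambda=t_2(1-2q+q_4)+\frac{10\,t_4}{1-t_4}\,q^2+o(q^2).$$
Combining this with (C1) yields
$$\lambda-1=\frac43\,\frac{1+2t_4}{1-t_4}\,q^2(1+o(1))-\frac{H^2}q(1+o(1)),\qquad t_2-1=2q(1+o(1))-\frac{H^2}q(1+o(1)).$$
At $H=0$ this agrees with the replicon eigenvalue found in [7].

If $\lambda\ge1$, then $H^2=O(q^3)$, so $q\sim(t_2-1)/2$ and $H^2\le(1+o(1))H_{AT}^2$. In every case $q\ge(1-o(1))(t_2-1)/2$. Hence $\lambda\le1$ implies $H^2\ge(1-o(1))H_{AT}^2$. ∎
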